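# Complexity Theory for Base-Stock Policies: Harder to Find than to Match

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting base-stock levels to historical demand trajectories is statistically efficient. Xie, Ma, and Xin showed that, under arbitrarily correlated demands, $N$ trajectories suffice to learn $T$ time-varying levels with per-period error $O(\sqrt{1/N})$, whatever the horizon $T$. This paper asks how much computation that guarantee requires, and whether the base-stock constraint makes learning cheaper or more expensive.

We prove that error $\epsilon$ takes time $2^{\Theta(1/\epsilon)}$. Our algorithm attains this bound with a linear dependence on $T$. The lower bound assumes the Gap Exponential Time Hypothesis and holds at every fixed service level, even with no lead time and unlimited data. The best error attainable in polynomial time is therefore of order $1/\log N$. The difficulty comes from the constraint itself: at a fixed service level with no lead time, a history-dependent policy that matches the best base-stock policy up to $\epsilon$ can be learned in time $\mathrm{poly}(T)\,2^{O(\log^2(1/\epsilon))}$.

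## 1. Introduction

A standard way to choose base-stock levels is to replay past demand trajectories and minimize the resulting cost. The method goes back to Glasserman and Tayur (1995) and underlies recent differentiable simulators (Madeka et al. 2022, Alvo et al. 2025). Its appeal is that it needs no model of how demands depend on one another.

Xie, Ma, and Xin (2026) gave this method a strong statistical guarantee. Even with a separate level for every period, Empirical Risk Minimization (ERM) has an error that does not grow with the horizon. Their guarantee concerns an exact minimizer of a nonconvex function, which their experiments approximate by a quasi-Newton method. We ask: *how much computation does horizon-free learning require, and does the base-stock constraint help or hurt?*

The setting is as follows:

- A learner receives $N$ IID demand sequences from an arbitrary distribution $\mathcal D$ and returns a policy $\hat\pi$.
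- The risk $R(\pi)$ is the expected holding and backlogging cost per period.
- The benchmark $\pi^*$ is the best non-stationary base-stock policy, or $(S^t)$ policy.
- The Estimation Error is $\mathrm{EE}\triangleq R(\hat\pi)-R(\pi^*)$.

A *proper* learner must return an $(S^t)$ policy. An *improper* learner may return any policy that does not look into the future.

### 1.1. Theoretical Results—Tight Exponential Running Time

Normalize the range of the base-stock levels to $[0,1]$. We prove the following.

1. **Proper learning, upper bound.** ERM can be solved to additive error $\epsilon$ in time linear in the horizon and $2^{O(1/\epsilon)}$ in the accuracy (Theorem 1).
2. **Proper learning, lower bound.** ERM is strongly NP-hard at every fixed service level. Under the Gap Exponential Time Hypothesis (Gap-ETH), every proper learner needs time $2^{\Omega(1/\epsilon)}$ (Theorem 2 and Corollary 2).
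3. **Improper learning, upper bound.** At a fixed service level with no lead time, time $\mathrm{poly}(T)\,2^{O(\log^2(1/\epsilon))}$ suffices (Theorem 3).
4. **Improper learning, lower bound.** A learner that runs in polynomial time uniformly over service levels would agnostically learn disjunctions, which is believed to be intractable (Theorem 4).

The first two results match up to the constant in the exponent. In terms of the sample size, a proper learner needs time $2^{\Theta(\sqrt N)}$ to reach the statistical rate $\sqrt{1/N}$. In polynomial time, its best possible horizon-free rate is $1/\log N$.

### 1.2. Practical Insights

First, statistics and computation rank policy classes differently. Stationary $(s,S)$ policies generalize worse than $(S^t)$ policies (Xie et al. 2026), but they are easy to fit. Only $O(NT^2)$ ranges of $S-s$ need to be considered, and the problem is convex in $S$ on each of them.

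Second, imposing inventory structure has a computational price. Results 2 and 3 apply to the same distributions and the same benchmark, yet their running times are almost exponentially far apart.

These are worst-case statements. They do not predict that gradient methods fail on typical data, and the constants in our algorithms are too large for direct use.

## 2. Literature Review

### 2.1. Comparison with Existing Theoretical Results

For independent demands, dynamic programming (DP) gives polynomial-time approximation schemes, both for known distributions (Halman et al. 2009) and from samples (Levi et al. 2007, Cheung and Simchi-Levi 2019). Qin et al. (2026) show that the horizon-free sample bound is tight in that setting. Gradient methods also converge globally in Markovian inventory models whose optimal policy lies in the class being searched (Kunnumkal and Topaloglu 2008, Bhandari and Russo 2024).

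For correlated demands, Zhang et al. (2025) and Xie et al. (2026) analyze the empirical minimizer statistically. The latter note that such minimizers may be intractable. We know of no earlier hardness result for this problem, and no accuracy guarantee that avoids exponential dependence on $T$. Table 1 summarizes the comparison.

**Table 1. Time needed to compete with the best $(S^t)$ policy ($L=0$).**

| Demands | Output | Time for error $\epsilon$ | Source |
|---|---|---|---|
| Independent | $(S^t)$ policy | $\mathrm{poly}(T,1/\epsilon)$ | Cheung and Simchi-Levi (2019) |
| Arbitrary | $(S^t)$ policy | $(1/\epsilon)^{O(T)}$ | Grid search |
| Arbitrary | $(S^t)$ policy | $T\,2^{O(1/\epsilon)}$, tight under Gap-ETH | **This paper** |
| Arbitrary | Any policy, fixed service level | $\mathrm{poly}(T)\,2^{O(\log^2(1/\epsilon))}$ | **This paper** |

### 2.2. Further Related Work

**Optimal stopping from sample paths:** The closest hardness result is that of Ciocan and Mišić (2022), who reduce vertex cover to fitting time-dependent stopping thresholds; see also Sturt (2023). Their reduction is free to choose the rewards. Here the cost function is fixed, and only the demands can be chosen.

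**Multilevel estimation:** Theorem 1 uses the telescoping estimator of multilevel Monte Carlo (Giles 2008), which is also the decomposition behind chaining (Dudley 1967). We use it to shrink the state space of a DP.

**Single-unit decomposition:** Theorem 3 pairs units of stock with customers, following Axsäter (1990) and Muharremoglu and Tsitsiklis (2008).

**Computational learning theory:** Pitt and Valiant (1988) showed that proper learning can be harder than improper learning. Theorem 3 is an Occam argument in the sense of Blumer et al. (1987).

## 3. Model and Preliminaries

We use the backlogging model of Xie et al. (2026) with no fixed ordering cost. The lead time is $L$, the initial inventory is nonpositive, and the pipeline starts empty. A demand sequence is $\mathbf d=(d^1,\dots,d^{T+L})\in[0,U]^{T+L}$. We write $d[s,t]\triangleq\sum_{r=s}^t d^r$, with empty sums equal to zero.

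The one-period cost is $c(x)\triangleq h[x]^++b[-x]^+$ with $h,b\in[0,1]$, so $c$ is 1-Lipschitz. The service level is $b/(h+b)$.

Let $H\triangleq(L+1)U$. An $(S^t)$ policy is a vector $S\in[0,H]^T$. Its inventory position after ordering satisfies $z^1=S^1$ and $z^{t+1}=\max\{z^t-d^t,S^{t+1}\}$. Hence

$$
z^t(S,\mathbf d)=\max_{s\le t}\{S^s-d[s,t-1]\},\qquad 
\ell(S,\mathbf d)=\frac1T\sum_{t=1}^T c\big(z^t(S,\mathbf d)-d[t,t+L]\big).\tag{1}
$$

The risk $R(S)$ is the mean of the loss $\ell(S,\cdot)$ under $\mathcal D$. The empirical risk $\hat R(S)$ is its mean over the $N$ samples.

### 3.1. Estimation Error

We use two known bounds.

**Proposition 1** (Xie et al. 2026, Corollary 4). *There is an absolute constant $C_0$ such that $\mathbb E\sup_S\{R(S)-\hat R(S)\}\le C_0H/\sqrt N$ for every $T$ and $\mathcal D$.*

**Proposition 2** (Shalev-Shwartz and Ben-David 2014, Lemmas 26.2 and 26.8). *Suppose a class of functions is bounded in absolute value by $a$ and has at most $e^\Lambda$ distinct restrictions to any $n$ points. For $n$ IID samples, the expected supremum of the true mean minus the empirical mean is at most $2a\sqrt{2\Lambda/n}$.*

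### 3.2. Running Time and Gap-ETH

Algorithms may be randomized, and their inputs are rational. We suppress factors polynomial in the bit length of a single number. Logarithms are natural.

**Assumption 1** (Gap-ETH; Dinur 2016, Manurangsi and Raghavendra 2017). *There are constants $\eta,\delta,\Delta_0>0$ with the following property. Consider 3-CNF formulas with $k$ clauses in which each variable occurs at most $\Delta_0$ times. No algorithm running in time $O(2^{\delta k})$ distinguishes, with success probability $2/3$, satisfiable formulas from those in which every assignment violates at least $\eta k$ clauses.*

This bounded-occurrence form follows from the usual one by the linear-size reduction of Papadimitriou and Yannakakis (1991).

### 3.3. Rounding

Both algorithms rescale the units and then round *cumulative* demand, setting $\tilde d^t\triangleq\lfloor d[1,t]\rfloor-\lfloor d[1,t-1]\rfloor$. These are integers in $[0,\lceil d^t\rceil]$, and every interval sum changes by less than 1. Since $z^t-d[t,t+L]=\max_{s\le t}\{S^s-d[s,t+L]\}$, we have

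$$
|\ell(S,\mathbf d)-\ell(S,\tilde{\mathbf d})|\le1,\qquad |\ell(S,\mathbf d)-\ell(S',\mathbf d)|\le\|S-S'\|_\infty.\tag{2}
$$

## 4. Theoretical Results

Sections 4.1 and 4.2 treat proper learners, and Sections 4.3 and 4.4 treat improper learners.

### 4.1. Proper Learning: Upper Bound

**Theorem 1** (Proved in Section EC.1). *For any $b,h\in[0,1]$, $L$, $T$, dataset, and $\epsilon\in(0,1)$, a randomized algorithm running in time $(T+L)\,2^{O(1/\epsilon)}$ returns $\hat S\in[0,H]^T$ with $\mathbb E\hat R(\hat S)\le\min_S\hat R(S)+\epsilon H$.*

A natural approach is a DP whose state lists the inventory position on every trajectory. This DP has too many states, and merging nearby states in every period lets errors accumulate over time. We instead change the objective so that an *exact* DP is small. The leading binary digits of the levels are evaluated on many trajectories, and the trailing digits on few.

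The key step is a count of inventory vectors. Let $m=2^J$. For $S\in\{0,\dots,m-1\}^T$, let $S_{[j]}\triangleq2^j\lfloor S/2^j\rfloor$ coordinatewise, so that $S_{[0]}=S$ and $S_{[J]}=0$.

**Lemma 1.** *Fix a period $t$ and $n$ nonnegative integer demand sequences. Let $Z_r(S)\triangleq(z^t(S_{[r]},\mathbf d_i))_{i=1}^n$. As $S$ varies, the number of distinct tuples $(Z_j(S),\dots,Z_J(S))$ is at most*

$$
\prod_{r=j}^{J-1}\binom{n2^r+k_r}{k_r},\qquad k_r\triangleq m/2^{r+1}.
$$

**Proof.** We have $Z_J=0$. It suffices to bound the number of possibilities for $Z_r$ given $Z_{r+1}$.

Each entry of $S_{[r]}$ either equals the corresponding entry of $S_{[r+1]}$ or is one of the $k_r$ odd multiples of $2^r$ below $m$. For each such multiple $v$, let $s_v$ be the last period $s\le t$ with $S_{[r]}^s=v$. Define $w_v\triangleq(v-d_i[s_v,t-1])_{i=1}^n$, or $w_v\triangleq-\infty$ if there is no such period. By (1), $Z_r$ is the coordinatewise maximum of $Z_{r+1}$ and the vectors $w_v$.

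Take these maxima one at a time, in increasing order of $v$. Demands are nonnegative, so the candidates for a given $w_v$ are totally ordered coordinatewise. Given the current maximum, the candidates for the next maximum are therefore also totally ordered. Each of them is determined by how much it increases the sum of the coordinates.

These increases are $k_r$ nonnegative integers. Their total is at most $n2^r$, because $Z_r\le Z_{r+1}+2^r$. There are $\binom{n2^r+k_r}{k_r}$ such lists. $\square$

The same monotonicity in time drives the fat-shattering bound of Xie et al. (2026). Lemma 1 turns it into an exact count of states. Combining Theorem 1 with Proposition 1 and $\mathbb E\hat R(\pi^*)=R(\pi^*)$ gives the following.

**Corollary 1.** *For every $\mathcal D$, the policy $\hat S$ has $\mathbb E[\mathrm{EE}]\le H(C_0/\sqrt N+\epsilon)$. In particular, a proper learner achieves expected EE $O(H/\sqrt N)$ in time $(T+L)\,2^{O(\sqrt N)}$, and $O(H/\log N)$ in time $(T+L)\,\mathrm{poly}(N)$.*

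### 4.2. Proper Learning: Lower Bound

Let $\alpha(G)$ denote the size of a largest independent set in a graph $G$. The following reduction is unconditional.

**Theorem 2** (Proved in Section EC.2). *Suppose $L=0$ and $U=1$. Fix rational $b,h\in(0,1]$ and an integer $\Delta\ge1$. There are a constant $C$ and a polynomial-time map from $n$-vertex graphs $G$ of maximum degree at most $\Delta$ to datasets with $N,T\le Cn$, with the following property. From any $S\in[0,1]^T$, one can compute in polynomial time an independent set of size at least*

$$
\alpha(G)-Cn^2\Big(\hat R(S)-\min_{S'}\hat R(S')\Big).
$$

The construction confines the levels to a descending staircase and stores one variable in each step. Stock left over from an earlier period makes the inventory position a maximum of two variables.

Holding cost penalizes this maximum, which lets us copy a variable across a long stretch of time. Backlogging cost rewards it, which lets us put two adjacent variables in conflict. The holding cost lasts for $\Theta(T)$ periods, so each copying trajectory needs probability only $\Theta(1/T)$. This is why the lower bound matches Theorem 1.

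**Corollary 2** (Proved in Section EC.3). *Suppose $L=0$ and $U=1$, and fix rational $b,h\in(0,1]$.*

1. *Minimizing $\hat R$ over $(S^t)$ policies is strongly NP-hard.*
2. *Under Gap-ETH, there is $c_0>0$ such that no proper learner running in time $O(2^{c_0/\epsilon})$ achieves $\mathbb E[\mathrm{EE}]\le\epsilon$ for all $\epsilon$, all $T\le1/\epsilon$, and all $\mathcal D$. This holds however many samples it may request.*
3. *Under Gap-ETH, for every proper learner running in time polynomial in $N$ and $T$, there is $c_1>0$ such that $\sup_{T,\mathcal D}\mathbb E[\mathrm{EE}]\ge c_1/\log N$ for infinitely many $N$.*

### 4.3. Improper Learning: Upper Bound

We now keep the benchmark but allow the learned policy to depend on past demands.

**Theorem 3** (Proved in Section EC.4). *Suppose $L=0$ and $h>0$. For an integer $m\ge3$, let $W\triangleq\lceil2(h+b)/h\rceil$ and $k\triangleq W^2\lceil\log m\rceil$. There is a deterministic learner such that, for every $\mathcal D$,*

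$$
\mathbb E[\mathrm{EE}]\le U\left(\frac5m+m^k\sqrt{\frac TN}\right).
$$

*Both the learner and its policy run in time polynomial in $N$, $T$, and $m$.*

The learner decides separately when to buy the unit for each future customer. It keeps a short record for that customer, listing only the moments at which the customer was likely to arrive soon. Records rarely grow beyond length $O(\log m)$, because each new entry carries a constant chance of arrival.

The records form a forest, so the best rule based on them can be found exactly. The main step shows that any base-stock policy can postpone its purchases to recorded moments without increasing its total cost.

Taking $m=\lceil6/\epsilon\rceil$ and $N=Tm^{2k+2}$ gives the following.

**Corollary 3.** *Suppose $L=0$, and fix $b,h\in(0,1]$. An improper learner achieves $\mathbb E[\mathrm{EE}]\le\epsilon U$ for every $\mathcal D$ in time $\mathrm{poly}(T)\,2^{O(\log^2(1/\epsilon))}$.*

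**Remark 1.** This learner uses a number of samples linear in $T$. The separation from Corollary 2 is unaffected, since that lower bound allows unlimited samples and has $T\le1/\epsilon$. We do not know whether the time in Corollary 3 can be made polynomial.

### 4.4. Improper Learning: Lower Bound

The restriction to a fixed service level matters. Recall that *agnostically learning disjunctions* means the following. Given samples from an arbitrary distribution of $(x,y)\in\{0,1\}^n\times\{0,1\}$, find an efficiently computable predictor of $y$ whose error is within a prescribed tolerance of that of the best disjunction.

**Theorem 4** (Proved in Section EC.5). *Suppose $L=0$ and $U=b=1$. Suppose some learner achieves $\mathbb E[\mathrm{EE}]\le\epsilon$ for every $\mathcal D$ and every $h\in[1/T,1]$, and that both the learner and its policy run in time polynomial in $T$ and $1/\epsilon$. Then disjunctions are agnostically learnable in polynomial time.*

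Such an algorithm would PAC learn polynomial-size DNF formulas in polynomial time (Kearns et al. 1994). This is impossible under the random $K$-SAT assumption of Daniely and Shalev-Shwartz (2016).

## References

- Alvo M, Russo D, Kanoria Y, Lee M (2025) Deep reinforcement learning for inventory networks: Toward reliable policy optimization. arXiv:2306.11246.
- Axsäter S (1990) Simple solution procedures for a class of two-echelon inventory problems. *Oper. Res.* 38(1).
- Bhandari J, Russo D (2024) Global optimality guarantees for policy gradient methods. *Oper. Res.* 72(5).
- Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1987) Occam's razor. *Inform. Process. Lett.* 24(6).
- Cheung WC, Simchi-Levi D (2019) Sampling-based approximation schemes for capacitated stochastic inventory control models. *Math. Oper. Res.* 44(2).
- Ciocan DF, Mišić VV (2022) Interpretable optimal stopping. *Management Sci.* 68(3).
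- Daniely A, Shalev-Shwartz S (2016) Complexity theoretic limitations on learning DNF's. *COLT*.
- Dinur I (2016) Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.
- Dudley RM (1967) The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1(3).
- Garey MR, Johnson DS, Stockmeyer L (1976) Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1(3).
- Giles MB (2008) Multilevel Monte Carlo path simulation. *Oper. Res.* 56(3).
- Glasserman P, Tayur S (1995) Sensitivity analysis for base-stock levels in multiechelon production-inventory systems. *Management Sci.* 41(2).
- Halman N, Klabjan D, Mostagir M, Orlin J, Simchi-Levi D (2009) A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Math. Oper. Res.* 34(3).
- Kearns MJ, Schapire RE, Sellie LM (1994) Toward efficient agnostic learning. *Machine Learning* 17.
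- Kunnumkal S, Topaloglu H (2008) Using stochastic approximation methods to compute optimal base-stock levels in inventory control problems. *Oper. Res.* 56(3).
- Levi R, Roundy RO, Shmoys DB (2007) Provably near-optimal sampling-based policies for stochastic inventory control models. *Math. Oper. Res.* 32(4).
- Madeka D, Torkkola K, Eisenach C, Luo A, Foster DP, Kakade SM (2022) Deep inventory management. arXiv:2210.03137.
- Manurangsi P, Raghavendra P (2017) A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- Muharremoglu A, Tsitsiklis JN (2008) A single-unit decomposition approach to multiechelon inventory systems. *Oper. Res.* 56(5).
- Papadimitriou CH, Yannakakis M (1991) Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43(3).
- Pitt L, Valiant LG (1988) Computational limitations on learning from examples. *J. ACM* 35(4).
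- Qin H, Simchi-Levi D, Zhu R (2026) Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.
- Shalev-Shwartz S, Ben-David S (2014) *Understanding Machine Learning*. Cambridge University Press.
- Sturt B (2023) A nonparametric algorithm for optimal stopping based on robust optimization. *Oper. Res.* 71(5).
- Xie Y, Ma W, Xin L (2026) VC theory for inventory policies. arXiv:2404.11509, version of January 2026.
- Zhang X, Ye ZS, Haskell WB (2025) Error propagation in asymptotic analysis of the data-driven $(s,S)$ inventory policy. *Oper. Res.* 73(1).

# Electronic Companion: Missing Proofs

## EC.1. Proof of Theorem 1

Choose $m=2^J\in[39/\epsilon,78/\epsilon)$ and rescale so that $H=m$. Let $\tilde R$ be the empirical risk on the rounded demand sequences.

For $j=0,\dots,J-1$, draw a batch $\mathcal B_j$ of $n_j\triangleq4^jm$ rounded sequences from the dataset, uniformly with replacement. The algorithm returns a minimizer $\hat S$ over $\{0,\dots,m-1\}^T$ of

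$$
F(S)\triangleq\sum_{j=0}^{J-1}\frac1{n_j}\sum_{\mathbf d\in\mathcal B_j}\big(\ell(S_{[j]},\mathbf d)-\ell(S_{[j+1]},\mathbf d)\big).
$$

The sum telescopes in expectation, so $\mathbb EF(S)=\tilde R(S)-\tilde R(0)$.

**Counting.** Apply Lemma 1 with $n=n_j$. For $r\ge j$, we have $n_j2^r/k_r=2\cdot4^{j+r}\le2\cdot16^r$. Using $\binom{a+k}{k}\le(e(1+a/k))^k$, the logarithm of the count is at most

$$
\sum_{r\ge j}\frac m{2^{r+1}}\log(3e\cdot16^r)\le3m\sum_{r\ge j}\frac{r+1}{2^{r+1}}=\frac{3m(j+2)}{2^j}\triangleq\Lambda_j.
$$

Note that $\sum_j\Lambda_j\le18m$.

**Running time.** Define the state in period $t$ to be the list of values $z^t(S_{[j]},\mathbf d)$ and $z^t(S_{[j+1]},\mathbf d)$, over all $j$ and all $\mathbf d\in\mathcal B_j$. At most $e^{18m}$ states are reachable in each period.

The contribution of period $t$ to $F$ depends only on $t$ and the state. The next state is determined by the current one and $S^{t+1}$. Minimizing $F$ is thus a shortest-path problem with $T$ layers, at most $e^{18m}$ nodes per layer, and out-degree at most $m$. The batches contain $O(m^3)$ sequences in total, so generating the reachable states and solving the problem takes time $(T+L)\,2^{O(m)}$.

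**Accuracy.** Fix $j$ and $t$, and consider the functions

$$
\mathbf d\mapsto c\big(z^t(S_{[j]},\mathbf d)-d[t,t+L]\big)-c\big(z^t(S_{[j+1]},\mathbf d)-d[t,t+L]\big).
$$

They are bounded in absolute value by $2^j$. They have at most $e^{\Lambda_j}$ restrictions to any $n_j$ integer sequences. We apply Proposition 2, average over $t$, and sum over $j$:

$$
\mathbb E\sup_S\{\mathbb EF(S)-F(S)\}\le\sum_j2\cdot2^j\sqrt{\frac{2\Lambda_j}{n_j}}\le2\sqrt6\sum_{j\ge0}\sqrt{\frac{j+2}{2^j}}<36.
$$

Let $S^\circ$ minimize $\tilde R$ over $\{0,\dots,m-1\}^T$. It does not depend on the batches, and $F(\hat S)\le F(S^\circ)$. Hence $\mathbb E\tilde R(\hat S)\le\tilde R(S^\circ)+36$.

By (2), rounding the demands adds at most 2 to the error, and restricting the levels to the grid adds at most 1. In the original units, the total error is at most $39H/m\le\epsilon H$. $\square$

## EC.2. Proof of Theorem 2

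Let $G$ have vertex set $\{1,\dots,n\}$ and $e$ edges, and set $T\triangleq2(n+2e)$. Period $v\le n$ represents vertex $v$. The $i$-th edge $\{v,w\}$ receives periods $n+2i-1$ and $n+2i$, which we call *copies* of $v$ and $w$, respectively. The last $T/2$ periods are idle.

Rescale so that $U=4T$, and let $a_t\triangleq4T-t\ge3T$. The *box* is the set of policies $S^t=a_t+u_t$ with $u\in[0,1]^T$. Every policy in the box is nonincreasing in $t$.

We construct weighted demand sequences, and let $F(S)$ be their weighted total cost over all periods. On the box, $F$ will equal a constant plus

$$
\Phi(u)\triangleq-\sum_{v=1}^nu_v+\sum_{\text{edges, with periods }r,\,r+1}\min\{u_r,u_{r+1}\}+\sum_{v=1}^n\ \sum_{\text{copies }t\text{ of }v}\lambda_t[u_v-u_t]^+,
$$

where $\lambda_t\triangleq2(T-t+1)/T\in[1,2]$.

**Step 1: The demand sequences.** Note that a demand of $U$ in period $t$ costs $b(U-z^t)$ and forces $z^{t+1}=S^{t+1}$.

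*The edge sequence* has weight $1/b$. Its demand is 1 in the first period of each edge, and $U$ in all other periods. On the box, an edge with periods $r,r+1$ has $z^r=S^r$ and $z^{r+1}=a_{r+1}+\max\{u_r,u_{r+1}\}$. Up to a constant, these two periods cost

$$
hu_r-b\max\{u_r,u_{r+1}\}=b\min\{u_r,u_{r+1}\}+(h-b)u_r-bu_{r+1}.
$$

Every other period $t$ costs $-bu_t$ plus a constant.

*The link sequences* have weight $2/(hT)$ each, and there is one for each vertex $v$ and each copy $t$ of $v$. Its demand is $U$ in the periods before $v$, is $t-v$ in period $t-1$, and is zero otherwise. On the box, $z^r=S^v$ for $v\le r<t$, and $z^r=a_t+\max\{u_v,u_t\}$ for $r\ge t$. Up to a constant, its cost is

$$
-b\sum_{r<v}u_r+h(t-v)u_v+h(T-t+1)\big(u_t+[u_v-u_t]^+\big).
$$

There are $2e\le T/2$ link sequences, so their total weight is at most $1/h$.

Together, these sequences contribute $\Phi(u)+\sum_tg_tu_t$ plus a constant. With $\mu\triangleq\min\{b,h\}$, the formulas above give

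$$
|g_t|\le1+\frac1b+\frac bh+2\Delta\le\frac{2\Delta+3}{\mu}.
$$

*The anchor sequences* have total weight $M\triangleq4(\Delta+1)/\mu^2$. In period $t$, a fraction $p_t\triangleq(h+g_t/M)/(h+b)$ of them have demand $a_t+1$, and the rest have demand $a_t$. Since $|g_t|/M\le\mu$, we have $p_t\in[0,1]$.

Under any policy in $[0,U]^T$, an anchor sequence ends each period with at most $T$ units of stock. On the box, it therefore has $z^t=S^t$. The anchors contribute $M(h-(h+b)p_t)u_t=-g_tu_t$ plus a constant in period $t$. Thus $F-\Phi$ is constant on the box.

All weights and all numbers $Mp_t$ are integer multiples of $1/(qT)$, for an integer $q$ depending only on $b$ and $h$. Repeat each edge or link sequence $qT$ times its weight. Use $qTM$ anchors, the $i$-th of which has demand $a_t+1$ exactly when $i\le qTMp_t$.

Let $\bar w\le1/b+1/h+M$ be the total weight. The resulting dataset has $N=qT\bar w$. In the original units, where $U=1$, its empirical risk is $\hat R=F/(4\bar wT^2)$.

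**Step 2: Moving a policy into the box does not increase $F$.** First go through $t=1,\dots,T$ in order. Whenever $S^t<a_t$, raise $S^t$ by $\xi\triangleq a_t-S^t\le4T$. At that moment, $S^s\ge a_s$ for all $s<t$. The effects are as follows.

- On an anchor sequence, at most $T$ units enter period $t$, so $z^t$ rises by at least $\min\{\xi,2T\}\ge\xi/2$. No stock remains after the demand, before or after the change. The cost falls by at least $b\xi/2$.
- On the edge sequence, the cost rises by at most $h\xi$. Raising the inventory never hurts in a period with demand $U$, and at most one other period is affected.
- On a link sequence of vertex $v>t$, the cost falls. If $v=t$, it rises by at most $hT\xi$. If $v<t$, nothing changes, because the incoming stock is at least $S^v-(t-v)\ge a_t$.

The net change in $F$ is at most $(h/b+2\Delta-Mb/2)\,\xi\le0$.

Now $S^s\ge a_s$ for all $s$. Whenever $S^t>a_t+1$, lower $S^t$ by $\xi\triangleq S^t-a_t-1$. The effects are as follows.

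- On an anchor sequence, $z^s=S^s$ for all $s$, so the cost falls by $h\xi$.
- On an edge or link sequence, backlog occurs only in periods with demand $U$. The change affects at most one such period, namely the first one from $t$ onward. The cost rises by at most $b\xi$.

The net change in $F$ is at most $(1+b/h-Mh)\,\xi\le0$.

**Step 3: Extracting an independent set.** For an edge $\{v,w\}$ with periods $r,r+1$, we have

$$
\min\{u_r,u_{r+1}\}+[u_v-u_r]^++[u_w-u_{r+1}]^+\ge\min\{u_v,u_w\}.
$$

Let $A_\theta\triangleq\{v\le n:u_v>\theta\}$, and let $e(A_\theta)$ be the number of edges inside $A_\theta$. Since $\lambda_t\ge1$,

$$
-\Phi(u)\le\int_0^1\big(|A_\theta|-e(A_\theta)\big)\,d\theta.
$$

Deleting one endpoint of each edge inside $A_\theta$ leaves an independent set of size at least $|A_\theta|-e(A_\theta)$. Trying the at most $n+1$ distinct sets $A_\theta$ gives an independent set of size at least $-\Phi(u)$.

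Conversely, setting $u=1$ on a maximum independent set and its copies, and $u=0$ elsewhere, gives $\Phi(u)=-\alpha(G)$. Hence $\min\Phi=-\alpha(G)$.

By Step 2, any $S$ therefore yields an independent set of size at least

$$
\alpha(G)-\big(F(S)-\min F\big)=\alpha(G)-4\bar wT^2\big(\hat R(S)-\min\hat R\big).
$$

Since $T\le2(\Delta+1)n$ and $\bar w$ is bounded by a constant, the theorem follows. $\square$

## EC.3. Proof of Corollary 2

Maximum independent set is NP-hard for graphs of maximum degree 3 (Garey et al. 1976). All demands in Theorem 2 are multiples of $1/(4T)$. Part 1 follows.

For part 2, take a formula as in Assumption 1. Create one vertex for each occurrence of a literal, and join two vertices if they lie in the same clause or contradict each other. The resulting graph has $n\le3k$ vertices and degree at most $\Delta_0+2$. Moreover, $\alpha(G)$ is the largest number of clauses that can be satisfied simultaneously.

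Let $\mathcal D$ be uniform on the dataset of Theorem 2. We can sample from it efficiently, and its true risk is the function $\hat R$ of that theorem. Set $\epsilon_k\triangleq\eta/(36Ck)$, so that $T\le1/\epsilon_k$.

Suppose a proper learner has $\mathbb E[\mathrm{EE}]\le\epsilon_k$. Its EE is nonnegative, so Markov's inequality gives $\mathrm{EE}<4\epsilon_k$ with probability at least $3/4$. On this event, Theorem 2 produces an independent set of size greater than $\alpha(G)-\eta k$. Checking whether this size exceeds $(1-\eta)k$ distinguishes the two cases of Assumption 1. For $c_0=\delta\eta/(72C)$, the total time is $2^{\delta k/2}\,\mathrm{poly}(k)$, a contradiction.

For part 3, suppose the learner runs in time $O((NT)^p)$, and give it $N=\lfloor2^{\delta k/(2p)}\rfloor$ samples. It again takes time $2^{\delta k/2}\,\mathrm{poly}(k)$. For a sufficiently small $c_1$, we have $c_1/\log N\le\epsilon_k$ for all large $k$. An error below $c_1/\log N$ for all large $N$ would thus give the same contradiction. $\square$

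## EC.4. Proof of Theorem 3

Rescale so that $U=m$, and work with the rounded demands, which lie in $\{0,\dots,m\}$. The first order can bring the initial inventory to zero at no cost.

A policy for the rounded demands can be run on the true demands by computing $\tilde{\mathbf d}$ online and placing the same orders. The two inventory levels always differ by less than 1, so the loss changes by at most 1.

**Step 1: Customers and charges.** Customer $j\ge1$ arrives in period $\tau_j\triangleq\min\{t\le T:\tilde d[1,t]\ge j\}$, with $\tau_j=\infty$ if there is no such period. Its *distance* in period $t$ is $u_j^t\triangleq j-\tilde d[1,t-1]$. It is *active* in period $t\le T$ if $1\le u_j^t\le m$, and *young* during its first $m$ active periods.

Exactly $m$ customers are active in each period. The active periods of a customer are consecutive and end at $\min\{\tau_j,T\}$. Every arriving customer is active on arrival, because demands are at most $m$.

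We consider policies that buy the unit for customer $j$ in some active period $\sigma_j$. If this does not happen, we set $\sigma_j=\infty$ and buy the unit in period $\tau_j+1$. The inventory at the end of period $t$ is

$$
\#\{j:\sigma_j\le t<\tau_j\}-\#\{j:\tau_j=t<\sigma_j\}.\tag{3}
$$

Charge customer $j$ an amount $h$ for each period $t\le T$ with $\sigma_j\le t<\tau_j$, and $b$ if $\tau_j<\sigma_j$. By (3), the total cost is at most the total charge, and the loss lies in $[0,m]$.

Fix a base-stock policy $S\in\{0,\dots,m\}^T$, and call a pair $(t,u)$ *low* if $u\le S^t$. By (1), $S$ buys unit $j$ in the first active period in which $(t,u_j^t)$ is low. It buys units in order, so at most one of the two sets in (3) is nonempty. Its total cost therefore equals its total charge.

**Step 2: A finite policy class.** Each customer carries a *record*, which is a list of pairs and is initially empty. In each young period $t$, the customer *bears the label* formed by appending $(t,u_j^t)$ to its record.

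A *table* assigns one of three actions to each label of length at most $k$:

- *skip*, which does nothing;
- *record*, which replaces the customer's record by the label;
- *buy*, which sets $\sigma_j=t$, after which the customer is ignored.

Longer labels are always skipped. The periods in a label lie within $m$ consecutive periods, so there are at most $Tm\cdot(m^2)^{k-1}$ labels of length at most $k$.

The logarithm of the number of tables is thus at most $Tm^{2k-1}\log3$. We center the losses at $m/2$ and apply Proposition 2. Since $m\ge3$, the expected supremum over tables of true risk minus empirical risk is at most

$$
m\sqrt{2\log3\cdot Tm^{2k-1}/N}\le m^{k+1}\sqrt{T/N}.\tag{4}
$$

**Step 3: The learner.** Pool the customers of the $N$ sample sequences. There are $NmT$ pairs consisting of a customer and one of its active periods.

Process the periods in order, without buying and without limiting the length of records. In period $t$, *mark* a label if it has bearers and at least a $1/W$ fraction of them satisfy $\tau<t+W$. The bearers of marked labels record them.

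Under the prefix order, the marked labels form a forest. The marked labels of any one customer form a path starting at a root. Hence incomparable marked labels have disjoint sets of bearers.

Give each marked label a weight equal to the change in its bearers' total charge if they buy there instead of having $\sigma=\infty$. Among the marked labels of length at most $k$, select an antichain of minimum weight, by recursion from the leaves.

Return the table that buys at the selected labels, records at the other marked labels of length at most $k$, and skips elsewhere. Only labels seen in the sample are stored, so the learner and its policy run in polynomial time.

**Step 4: Comparison with $S$.** We show that some antichain has total charge at most that of $S$ plus $2NT$. Define four purchase times for each sample customer:

- $\sigma^0$ is the purchase time under $S$;
- $\sigma^1$ equals $\sigma^0$ if the customer is young at that time, and is $\infty$ otherwise;
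- $\sigma^2$ is the first period in which the customer bears a marked label whose last entry is low, or $\infty$ if there is none;
- $\sigma^3$ equals $\sigma^2$ if that label has length at most $k$, and is $\infty$ otherwise.

The times $\sigma^3$ come from an antichain: the marked labels of length at most $k$ whose last entry is their only low entry. Replacing a purchase time by $\infty$ raises a customer's charge by at most $b\le1$.

*From $\sigma^0$ to $\sigma^1$.* Each affected customer is active for more than $m$ periods, so there are at most $NT$ of them.

*From $\sigma^1$ to $\sigma^2$.* We have $\sigma^1\le\sigma^2$. Let $\Gamma$ count the pairs of a customer and an active period $t$ with $\sigma^1\le t<\sigma^2$. Let $\beta$ count the customers with $\sigma^1\le\tau<\sigma^2$. The total charge changes by

$$
b\beta-h(\Gamma-\beta)=(h+b)\beta-h\Gamma.
$$

By the choice of $W$, this is nonpositive provided that $\beta\le2\Gamma/W$. We now prove this inequality.

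A customer counted by $\beta$ with $\tau\ge\sigma^1+W$ contributes more than $W$ to $\Gamma$. There are at most $\Gamma/W$ such customers.

For the remaining customers, call a label *critical* if it is unmarked and its last entry is its only low entry. Every customer counted by $\beta$ bears a critical label in period $\sigma^1$.

Conversely, consider any bearer of a critical label in period $t$. It has $\sigma^1\le t$, because it is young and its current pair is low. It also has $\sigma^2>t$, because its current label is unmarked and none of its recorded entries is low. Thus the number of bearers, summed over all critical labels, is at most $\Gamma$.

Critical labels are unmarked, so fewer than a $1/W$ fraction of the bearers of each one satisfy $\tau<t+W$. Hence at most $\Gamma/W$ customers counted by $\beta$ have $\tau<\sigma^1+W$. This proves $\beta\le2\Gamma/W$.

*From $\sigma^2$ to $\sigma^3$.* Let $\nu_r$ be the number of customers whose record reaches length $r$. These customers are partitioned by their marked label of length $r$.

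At least a $1/W$ fraction of each part has $\tau<t+W$, where $t$ is the period of that label. The records of those customers never reach length $r+W$. Therefore $\nu_{r+W}\le(1-1/W)\nu_r$, and the number of affected customers is at most

$$
\nu_{k+1}\le e^{-k/W^2}\nu_1\le\frac{NmT}{m}=NT.
$$

**Step 5: Conclusion.** On the rounded sample, the learned table has empirical risk at most that of $S$ plus 2. Take $S$ to be $\pi^*$ rounded down, which does not depend on the sample.

By (2), rounding the levels costs at most 1. Rounding the demands costs at most 1 for each of the two policies being compared. Adding (4) gives

$$
\mathbb E[\mathrm{EE}]\le5+m^{k+1}\sqrt{T/N}.
$$

Multiplying by $U/m$ restores the original units. $\square$

## EC.5. Proof of Theorem 4

By adding the negation of each variable, it suffices to compete with the monotone disjunctions $f_A(x)\triangleq\bigvee_{i\in A}x_i$. Fix a tolerance $\gamma\in(0,1)$. Set $M\triangleq\lceil(n+1)^2/\gamma\rceil$, $h=1/M$, and $T=n+1+M$, and rescale so that $U=n+1$.

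Given an example $(x,y)$, define

$$
r_1=n+1,\qquad r_{i+1}=n+1-i-x_i\quad(1\le i\le n),\qquad r_{n+2}=0.
$$

Set $d^t=r_t-r_{t+1}\in\{0,1,2\}$ for $t\le n+1$. Set $d^{n+2}=y$, and let all later demands be zero. Note that $d[s,n+1]=r_s$.

For a set $A$, let $S_A^1=n+1$ and $S_A^{i+1}=n+1-i$ for $i\in A$, with all other levels equal to zero. By (1), $z^{n+2}=f_A(x)$.

The first $n+1$ periods have no backlog and cost at most $h(n+1)^2\le\gamma$. Because $hM=b=1$, the remaining $M$ periods cost exactly $\mathbb I\{f_A(x)\ne y\}$. Hence

$$
T\,R(\pi^*)\le\min_A\mathbb P(f_A(x)\ne y)+\gamma.
$$

Run the assumed learner with normalized accuracy $\epsilon=\gamma/(TU)$. Let $v(x)$ be the inventory level of its policy after ordering in period $n+2$. This level does not depend on $y$, and it can be computed by simulating the policy.

If $y=0$, the stock never falls afterward, so the policy pays at least $hM[v(x)]^+=[v(x)]^+$. If $y=1$, it pays at least $[1-v(x)]^+$.

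Predict $y=1$ with probability $\min\{1,[v(x)]^+\}$. The expected error of this predictor is at most

$$
T\,\mathbb ER(\hat\pi)\le\min_A\mathbb P(f_A(x)\ne y)+2\gamma.
$$

Fix the predictor's random bits at random. By Markov's inequality, its error is within $3\gamma$ of the optimum with probability at least $\gamma/4$. Repeating the procedure and selecting a predictor on fresh examples makes the guarantee hold with high probability. All parameters are polynomial in $n$ and $1/\gamma$. $\square$
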